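# Sharp Limits on Polarization in Planar Two-Party Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well an undirected planar network can resist two opposing leaders in the French-DeGroot model. Among planar networks with $n$ nodes and maximum degree at most a fixed $\Delta\ge5$, the smallest possible worst-case polarization is $\Theta(n/\log^3n)$ when the edge weights are equal or polynomially related. It is $\Theta(n^{1/3})$ when the weights are unrestricted. In the same two classes, the worst-case number of leaders needed to split the population into two nearly unanimous halves is $\Theta(\log^{3/2}n)$ and $\Theta(n^{1/3})$, respectively. The main tool is a separator theorem for random walks, which holds for planar networks of any degree. It shows that this many absorbing nodes stop a randomly started walk, with probability $0.99$, before it crosses a suitable balanced partition.

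*Keywords:* Opinion Dynamics, Control of Networks, Planar Graphs, Random Walks

## 1. Introduction

When a few members of a society hold fixed and opposite opinions, the others may settle on a common compromise, or they may divide into camps. The French-DeGroot model describes both outcomes. Leaders keep opinion $0$ or $1$, and followers average the opinions of their neighbors. The *polarization* $\mathcal P$ is the sum of the squared deviations of the steady-state opinions from their mean. With $n$ individuals and both parties present, it lies between $1/2$ and $n/4$.

Yi and Patterson (2019) asked for the network whose polarization is smallest under the worst placement of two leaders. They showed that sparse expanders come arbitrarily close to the value $1/2$. A network constrained by geography cannot be an expander, so it is natural to ask how much polarization such a constraint forces, and how far a careful choice of weights can compensate.

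We answer this question for planar networks with a fixed degree bound $\Delta\ge5$. We also find how many leaders it takes to reach $\mathcal P\ge(1/4-\epsilon)n$ for fixed $0<\epsilon<1/4$.

| Edge weights | Worst two-leader polarization in the best network | Leaders needed in the most resistant network |
|---|---|---|
| equal, or ratio $n^{O(1)}$ | $\Theta(n/\log^3n)$ | $\Theta(\log^{3/2}n)$ |
| unrestricted | $\Theta(n^{1/3})$ | $\Theta(n^{1/3})$ |

The square grid is not optimal, even among networks with equal weights. The optimal orders are attained by cylinders that mix opinions while drawing them toward one end.

The bounds that hold for every network come from a separator theorem. Blocking all paths between two halves of a planar graph can require order $\sqrt n$ nodes. We show that blocking most *random walks* requires only

$$O\big(\min\{\log n\,\sqrt{\log(nW)},\ n^{1/3}\}\big)$$

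nodes, where $W$ is the ratio of the largest weight to the smallest.

*Related Work:* The polarization index is that of Musco et al. (2018). Acemoglu et al. (2013) proved that leaders have homogeneous influence when the network mixes quickly relative to their total centrality; see also Como and Fagnani (2016). Their condition fails on unweighted bounded-degree planar graphs, by the eigenvalue bound of Spielman and Teng (2007), but its failure does not imply polarization. The separator theorem of Lipton and Tarjan (1979) polarizes such graphs with $O(\sqrt n)$ leaders. Jonasson and Schramm (2000) proved logarithmic lower bounds on planar resistances, and Bamieh et al. (2012) found dimension-dependent limits for noisy consensus on lattices. We know of no published result that gives the orders in the table.

The proof uses the stable committees of Jiang et al. (2020) and the localization of electrical flows (Schild et al., 2018; Gurel-Gurevich et al., 2026). It adapts the duality between metrics and crossings of Biswal et al. (2010), the martingale decomposition of Lyons and Zheng (1988), and the partitions of Klein et al. (1993) and Lee (2017). The sharp exponents come from a metric in which travel along the streamlines of an electrical flow is almost free. This is possible because planar streamlines do not cross one another.

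*Paper Outline:* Section 2 collects background, and Section 3 states the model and the problems. Section 4 proves the separator theorem. Section 5 applies it to polarization and constructs the matching networks. Section 6 gives examples, and Section 7 concludes.

## 2. Preliminaries

### 2.1 Notation

A network $G=(V,E,w)$ is a connected undirected graph with $n\ge2$ nodes, positive weights, and Laplacian $L$. The degree of a node is its number of neighbors. We let $W\ge1$ be an upper bound on $w_{\max}/w_{\min}$ and put

$$K=K(n,W)=\min\{\log n\,\sqrt{\log(nW)},\ n^{1/3}\}.$$

We write $b_{u,v}=e_u-e_v$. For an arbitrarily oriented edge $e=(u,v)$, we write $b_e=b_{u,v}$ and $\nabla_ef=b_e^Tf$. Logarithms are natural unless marked otherwise. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

### 2.2 Electrical Networks

The resistance distance is $r_{u,v}=b_{u,v}^TL^\dagger b_{u,v}$, and the biharmonic distance is $d_B(u,v)=\|L^\dagger b_{u,v}\|_2$. Both are metrics. We use the Dirichlet and Thomson principles, the invariance of resistances under Schur complements, and Foster's identity $\sum_ew_er_e=n-1$; see Lyons and Peres (2016).

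Let $Z$ be the inverse of a grounded Laplacian. Then $Z(u,v)/Z(v,v)$ is the probability that the random walk from $u$ reaches $v$ before the ground. Hence every nonnegative superharmonic function $f$ satisfies

$$f(u)\ge f(v)\,Z(u,v)/Z(v,v).\tag{1}$$

The next lemma is due to Gurel-Gurevich et al. (2026), who sharpened a bound of Schild et al. (2018). We include a short proof.

**Lemma 2.1.** *Consider a network with at most $n$ nodes, weights $c_e$, and Laplacian $L$. Put $\|J\|^2=\sum_eJ_e^2/c_e$. For all nonnegative edge vectors $J,J'$,*

$$\sum_{e,f}J_eJ'_f\,|b_e^TL^\dagger b_f|\le2\log n\,\|J\|\,\|J'\|.$$

**Proof.** The form is symmetric with nonnegative coefficients, so it suffices to treat $J=J'>0$ with $\|J\|=1$. Put $\nu_v=\frac12\sum_{e\ni v}J_e^2/c_e$, which is a probability vector. Let $p^z_t$ solve $\dot p=-\mathrm{diag}(\nu)^{-1}Lp$ with $p^z_0=e_z/\nu_z$. Expanding in eigenvectors gives

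$$b_e^TL^\dagger b_f=2\int_0^\infty\sum_z\nu_z\,\nabla_ep^z_t\,\nabla_fp^z_t\,dt.$$

The logarithmic mean is at most the arithmetic mean. So for $p=p_t^z$, Cauchy-Schwarz gives

$$\Big(\sum_eJ_e|\nabla_ep|\Big)^2\le\Big(\sum_v\nu_vp_v\Big)\sum_ec_e\nabla_ep\,\nabla_e\log p=-\frac d{dt}\sum_v\nu_vp_v\log p_v.$$

Integrating bounds the form by $2\sum_z\nu_z\log(1/\nu_z)\le2\log n$. ∎

### 2.3 Committees and Crossings

**Lemma 2.2** (Jiang et al., 2020, Theorem 1, for rankings). *Suppose finitely many voters rank a finite set of candidates. For every integer $k\ge1$ there is a set $S$ of at most $k$ candidates such that each other candidate is ranked above all of $S$ by at most a $32/k$ fraction of the voters.*

**Lemma 2.3** (van Kampen, Hanani; see Tutte, 1970). *Under every continuous map of $K_{3,3}$ to the plane, the images of some two edges without a common endpoint intersect.*

## 3. Problem Formulation

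### 3.1 System Model

Each leader holds opinion $0$ or $1$ forever. Each follower $v$ obeys

$$\dot x_v=-\sum_uw(u,v)(x_v-x_u).$$

Let $(X_t)$ be the random walk that moves to a neighbor with probability proportional to the edge weight. The steady state $\hat x_v$ is the expected opinion of the first leader that the walk from $v$ reaches. Unless stated otherwise, $X_0$ is uniform on $V$.

### 3.2 Polarization

The polarization is $\mathcal P=\|\hat x-\frac1n\vec1\vec1^T\hat x\|_2^2$. For two opposing leaders $s,t$, Yi and Patterson (2019) proved

$$\mathcal P(s,t)=\big(d_B(s,t)/r_{s,t}\big)^2\ge1/2.\tag{2}$$

We put $\mathcal P^*(G)=\max_{s\ne t}\mathcal P(s,t)$. This quantity also limits what larger sets of leaders can do.

**Proposition 3.1.** *Let $x\in[0,1]^V$ be harmonic outside a set of $k$ nodes. Then $\|x-\frac1n\vec1\vec1^Tx\|_2^2\le(k-1)^2\mathcal P^*(G)$.*

**Proof.** Let $c_{st}$ be the weights of the Schur complement of $L$ onto the $k$ nodes. Then $Lx=\sum_{s<t}c_{st}(x_s-x_t)b_{s,t}$. By (2) and Foster's identity,

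$$\|L^\dagger Lx\|_2\le\sum_{s<t}c_{st}r_{s,t}\sqrt{\mathcal P(s,t)}\le(k-1)\sqrt{\mathcal P^*(G)}.\qquad∎$$

### 3.3 Design Problems

Let $\mathcal G(n,W,\Delta)$ be the class of planar networks with $n$ nodes, weight ratio at most $W$, and maximum degree at most $\Delta$. We allow $W=\infty$.

**Problem 3.1.** Minimize $\mathcal P^*(G)$ over $\mathcal G(n,W,\Delta)$.

This is the robust design problem of Yi and Patterson, restricted to planar networks. Their objective also has a disagreement term. As they observed, scaling all weights down makes that term arbitrarily small and leaves $\mathcal P$ unchanged.

**Problem 3.2.** For $0<\epsilon<1/4$, let $k_\epsilon(G)$ be the smallest number of leaders that can produce $\mathcal P\ge(1/4-\epsilon)n$. Maximize $k_\epsilon(G)$ over $\mathcal G(n,W,\Delta)$.

## 4. Analysis

**Definition 4.1.** A set $S$ is an *$\epsilon$-walk separator* if $V\setminus S$ has a partition into sets $A,B$, each of size at most $(1/2+\epsilon)n$, such that the walk visits both $A$ and $B$ before reaching $S$ with probability at most $\epsilon$.

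**Theorem 4.1.** *For $0<\epsilon<1/2$, every planar network has an $\epsilon$-walk separator of size $O(\epsilon^{-18}K)$.*

The proof requires four lemmas. There are finitely many partitions, and the probability in Definition 4.1 is continuous in the weights, so we may assume that the weights are rational. Throughout the section, $k$ is an integer with $\max\{K,33\}\le k\le n$.

### 4.1 The Separator and Its Streamlines

The walk ranks the nodes in order of first visit. Each ranking has rational probability, so Lemma 2.2 applies. It gives a nonempty set $S$ with $|S|\le k$ such that each node of $U=V\setminus S$ is visited before $S$ with probability at most $32/k$. We will show that this set is the separator. We may assume $U\ne\emptyset$.

Put $Z=L_{U,U}^{-1}$ and $g=Z\vec1/n$, extended by zero on $S$. Then

$$g(v)/Z(v,v)\le32/k\qquad(v\in U).\tag{3}$$

We also have $1/(n^2w_{\max})\le Z(v,v)/n\le g(v)\le Z(v,v)\le n/w_{\min}$.

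Orient each edge $e=(u,v)$ so that $g(u)\ge g(v)$, and put

$$c_e=w_eg(u),\qquad j_e=w_e\big(g(u)-g(v)\big).$$

The flow $j$ is acyclic and has net outflow $1/n$ at each node of $U$. Choose a positive integer $M$ such that $M/n$ and all $Mj_e$ are integers.

Draw the nodes as disjoint disks and the edges as disjoint ribbons. Place $Mj_e$ parallel directed curves in the ribbon of $e$. In the disk of a node of $U$, repeatedly join by a chord an incoming end and an outgoing end that are cyclically adjacent among the unmatched ends. The chords are disjoint, and $M/n$ outgoing ends remain unmatched.

This produces at most $M$ disjoint simple curves, each ending in $S$. We call the corresponding paths in $U$ *strands*. Each edge $e$ inside $U$ lies on $Mj_e$ strands, and each node of $U$ starts $M/n$ strands.

On each strand, *mark* the first node. Then repeatedly mark the next node at which $g$ is at most half its value at the previous mark. Finally, mark the last node. A strand has at most $2+\log_2(n^3W)$ marks.

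A *piece* is the subpath between two consecutive marks. For $e=(u,v)$ inside $U$ we have $j_e/c_e\le\min\{1,\log(g(u)/g(v))\}$. So every piece $\sigma$ satisfies

$$\sum_{e\in\sigma}j_e/c_e\le\log2+1\le2.\tag{4}$$

By Cauchy-Schwarz, every $f:U\to\mathbb R$ therefore satisfies

$$\frac1M\sum_\sigma\Big(\sum_{e\in\sigma}|\nabla_ef|\Big)^2\le2\sum_{e\subseteq U}c_e(\nabla_ef)^2.\tag{5}$$

Let $M\kappa_v$ be the number of strands marked at $v$, so that $\kappa_v\ge1/n$. Put $\Lambda=1+\sum_v\kappa_v$. There are at most $\Lambda M$ pieces.

The *auxiliary network* has node set $U\cup\{*\}$. It has weight $c_e$ on each edge inside $U$, and a *ground edge* of weight $\kappa_v$ from each $v$ to $*$. Its energy, grounded at $*$, is

$$\mathcal E(f)=\sum_{e\subseteq U}c_e(\nabla_ef)^2+\sum_v\kappa_vf(v)^2.$$

Let $\Gamma$ be the inverse of the matrix of $\mathcal E$. Put

$$\theta=3840/k,\qquad\Omega_u=\{v\in U:\Gamma(u,v)\ge1/(4\theta)\}.$$

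**Lemma 4.2.** *For every $v\in U$ we have $\Gamma(v,v)\ge1/\theta$. Each set $\Omega_u$ has at most $4\theta n$ nodes and meets at most $16\theta M$ pieces. Moreover,*

$$\Lambda\le\min\{3+\log_2(n^3W),\ 1+n\theta\}.\tag{6}$$

**Proof.** Fix $v$, and put $R=Z(v,v)$ and $p=g(v)/R$. Define

$$h=Z(\cdot,v)/R,\qquad\psi=h-\frac g{2g(v)},\qquad f=\max\{\psi,0\},$$

all equal to zero on $S$. Then $f(v)=1/2$ and $f\le h\le1$. By (1), $f\le g/g(v)$. Also, $g<2g(v)$ wherever $f>0$.

On every edge, $(\nabla f)^2\le|\nabla f||\nabla\psi|=\nabla f\,\nabla\psi$. Furthermore,

$$\sum_{e\in E}w_e\nabla_ef\,\nabla_e\psi=f^TL\psi\le1/R,\qquad\sum_{e\in E}w_e(\nabla_eh)^2=1/R.$$

Since $j_e\le2g(v)w_e(|\nabla_eh|+|\nabla_e\psi|)$, it follows that $\sum_{e\in E}j_e|\nabla_ef|\le4p$. Every strand continues into $S$, where $f=0$. Hence

$$\frac1M\sum_{\text{strands }\gamma}\max_\gamma f\le4p.$$

Along a strand, $g$ at least halves from mark to mark, except possibly at the last mark. The values of $f$ at the marks therefore sum to at most $(2+1+\frac12+\cdots)+2=6$. This gives $\sum_u\kappa_uf(u)^2\le24p$.

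If $\nabla_ef\ne0$, then $c_e\le j_e+2g(v)w_e$. So $\sum_ec_e(\nabla_ef)^2\le6p$. Thus $\mathcal E(f)\le30p$, and (3) gives

$$\Gamma(v,v)\ge f(v)^2/\mathcal E(f)\ge1/(120p)\ge1/\theta.$$

In particular $\kappa_v\le1/\Gamma(v,v)\le\theta$. Together with the count of marks, this proves (6).

Finally, let $f=\min\{1,4\theta\Gamma(u,\cdot)\}$. It equals $1$ on $\Omega_u$, and

$$\mathcal E(f)\le\mathcal E\big(f,4\theta\Gamma(u,\cdot)\big)=4\theta f(u)\le4\theta.$$

We have $|\Omega_u|/n\le\mathcal E(f)$. Comparing each node of a piece with its first node and using (5) gives $\frac1M\sum_\sigma\max_\sigma f^2\le4\mathcal E(f)$. These two bounds prove the claims about $\Omega_u$. ∎

### 4.2 A Metric in Which the Walk Moves Little

An *arc* is a union of one or more consecutive pieces of one strand. A *region* is an arc or an edge inside $U$. A *route* from $a$ to $b$ in $U$ is a sequence

$$a=u_0,R_1,u_1,\dots,R_l,u_l=b,\qquad l\ge0,$$

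where the regions $R_i$ are distinct and $u_{i-1},u_i\in R_i$.

Let $\omega=((\xi_e),y,(z_\sigma))$ be a nonnegative vector. It assigns the price $\xi_e$ to an edge $e$ and the price $y+\sum_{\sigma\subseteq R}z_\sigma$ to an arc $R$. Let $d(a,b)$ be the least total price of a route from $a$ to $b$. We put $d(a,b)=\infty$ if there is no route, in particular if $a$ or $b$ lies in $S$. Define

$$\mathrm{cost}(\omega)=\Big(\sum_ec_e\xi_e^2\Big)^{1/2}+\sqrt\Lambda\,y+\frac1M\sum_\sigma z_\sigma.$$

Let $T$ be the time at which the walk reaches $S$.

**Lemma 4.3.** *If $F:U\to\mathbb R$ is $1$-Lipschitz for $d$, then*

$$\mathbb E\max_{s,t<T}|F(X_s)-F(X_t)|\lesssim\mathrm{cost}(\omega),$$

*where the maximum is zero if $T=0$.*

**Proof.** We first approximate $F$ on each strand $\gamma$ by a function of small variation. At a mark $u$, put

$$\phi_\gamma(u)=\min_{\text{marks }u'\text{ of }\gamma}\Big(F(u')+\sum_{\sigma\text{ between }u\text{ and }u'}z_\sigma\Big).$$

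Then $|\phi_\gamma-F|\le y$ at the marks, and $\phi_\gamma$ changes by at most $z_\sigma$ across $\sigma$. Give each unmarked node the value of the preceding mark. For an edge $(u,v)$ of a piece $\sigma$ of $\gamma$,

$$|\phi_\gamma(u)-F(u)|\le y+\sum_{e\in\sigma}|\nabla_eF|.\tag{7}$$

When $T>0$, write the trajectory as $*,X_0,\dots,X_{T-1},*$. The expected number of transitions from $u$ to $v$ is

$$q(u,v)=w(u,v)g(u),\qquad q(*,v)=\frac1n,\qquad q(u,*)=g(u)\sum_{s\in S}w(u,s).$$

At each $v\in U$ we have $\sum_uq(u,v)=\sum_uq(v,u)=:\pi_v$, the expected number of visits to $v$. The probability of a trajectory is the product of $q$ over its transitions, divided by the product of $\pi$ over its visits. The reversed trajectory is therefore a Markov chain that moves from $v$ to $u$ with probability $q(u,v)/\pi_v$.

We now attach a number $Y$ to each transition. For an oriented edge $e=(u,v)$ inside $U$, put

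$$Y(v,u)=F(u),\qquad Y(u,v)=F(u)+\frac1{Mc_e}\sum_{\gamma\ni e}\big(\phi_\gamma(u)-F(u)\big).$$

Let $Y(*,v)$ and $Y(v,*)$ be the averages of $\phi_\gamma(v)$ over the strands that start and end at $v$, respectively. There are $Mq(*,v)$ and $Mq(v,*)$ such strands. By construction,

$$q(u,v)Y(u,v)-q(v,u)Y(v,u)=\frac1M\sum_{\gamma\ni e}\phi_\gamma(u).$$

Let $m^+_v$ and $m^-_v$ be the $q$-weighted averages of $Y$ over the transitions out of and into $v$. Then $M\pi_v(m^+_v-m^-_v)$ is the sum of the increments of $\phi_\gamma$ over the strands entering $v$. Hence

$$\sum_v\pi_v|m^+_v-m^-_v|\le\frac1M\sum_\sigma z_\sigma.\tag{8}$$

By Cauchy-Schwarz,

$$c_e\big(Y(u,v)-F(u)\big)^2\le\frac{j_e}{Mc_e}\sum_{\gamma\ni e}\big(\phi_\gamma(u)-F(u)\big)^2.$$

Combining this with (4), (5) and (7) gives

$$Q:=\sum_{u,v}q(u,v)\sum_{a\in\{u,v\}\cap U}\big(Y(u,v)-F(a)\big)^2\lesssim\sum_ec_e\xi_e^2+\Lambda y^2.$$

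Let $Y_t$ and $Y_{t+1}$ be the numbers attached to the transitions into and out of $X_t$. Then

$$Y_{t+1}-Y_t=(Y_{t+1}-m^+_{X_t})+(m^+_{X_t}-m^-_{X_t})-(Y_t-m^-_{X_t}).$$

The first terms are martingale differences for the walk. The last terms are martingale differences for the reversed walk. Each martingale has total variance at most $Q$, so by Doob's inequality its expected range is $O(\sqrt Q)$. The expected sum of the absolute values of the middle terms is bounded by (8). Finally, $\mathbb E\max_{t<T}|Y_t-F(X_t)|\le\sqrt Q$. Adding these bounds proves the lemma. ∎

### 4.3 Making Most Distances Large

**Lemma 4.4.** *There is an $\omega$ such that, for independent uniform nodes $a,b\in V$,*

$$\mathbb E\max\{1-d(a,b),0\}+\mathrm{cost}(\omega)\lesssim(K/k)^{1/9}.$$

**Proof.** *Step 1: Duality.* A *routing* is a randomized rule that, given uniform $(a,b)$, returns either a route from $a$ to $b$ or nothing. Let $\beta$ be the probability that it returns a route, and let $J_e$ be the probability that it uses the edge $e$ as a region. Call the routing *admissible* if:

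- $\sum_eJ_e^2/c_e\le1$;
- the expected number of arcs used is at most $\sqrt\Lambda$;
- for each piece, the expected number of used arcs that contain it is at most $1/M$.

Consider the function $\beta-\mathbb E[\text{price of the route}]+\mathrm{cost}(\omega)$, where returning nothing has price zero. It is affine in the routing, which ranges over a polytope, and convex in $\omega$. Its maximum over routings is the left side of the lemma. Its infimum over $\omega$ is $\beta$ for an admissible routing and $-\infty$ otherwise. By the minimax theorem, it suffices to show that every admissible routing has $\beta^9\lesssim K/k$.

*Step 2: Conflicts are likely.* Deleting the arcs from a route leaves a sequence of walks, which we call *runs*. A run may be a single node. The expected number of runs is at most $2\sqrt\Lambda$. Two routes *conflict* if a run of one shares a node with a run or an arc of the other.

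Take independent uniform nodes $a_1,a_2,a_3,b_1,b_2,b_3$ and apply the routing independently to the nine pairs $(a_i,b_j)$. By two applications of Jensen's inequality, all nine routes exist with probability at least $\beta^9$.

When they exist, draw each run in its disks and ribbons. Draw each arc step along the curve of its strand, giving each route its own parallel copy of that curve. Arc steps of different routes are then disjoint, so two drawn routes meet only if they conflict. There are $18$ pairs of disjoint edges in $K_{3,3}$, and each pair gives two independent samples of the routing. By Lemma 2.3,

$$\Pr[\text{two independent samples conflict}]\ge\beta^9/18.\tag{9}$$

*Step 3: Runs rarely meet runs.* We use Lemma 2.1 and its norm in the auxiliary network, where $b_e=e_v$ for the ground edge at $v$. Let $\sigma^+$ consist of the piece $\sigma$ and the ground edge at its first node. An edge $e$ inside $U$ lies in $Mj_e$ of these sets, and the ground edge at $v$ lies in at most $M\kappa_v$ of them. By Cauchy-Schwarz and (4),

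$$\Big\|\sum_\sigma t_\sigma1_{\sigma^+}\Big\|^2\le3M\sum_\sigma t_\sigma^2.\tag{10}$$

Extend each run $P$, with first node $u$, to a connected set of edges $P^+$ that reaches $*$. If $P$ is the first run, add the ground edge at $u$. Otherwise add $\sigma^+$ for a piece $\sigma\ni u$ of the preceding arc.

Let $t_\sigma$ be the expected number of times that $\sigma^+$ is added. Admissibility gives $t_\sigma\le1/M$ and $\sum_\sigma t_\sigma\le\sqrt\Lambda$. A first run starts at $u$ with probability at most $1/n\le\kappa_u$. So the vector $J^+=\mathbb E\sum_P1_{P^+}$ satisfies

$$\|J^+\|\le1+1+(3\sqrt\Lambda)^{1/2}\lesssim\Lambda^{1/4}.$$

Suppose that runs $P,P'$ of two independent samples, with first nodes $u,u'$, share a node $v$. If $\Gamma(u,v)\le\Gamma(v,v)/2$, then summing along paths gives

$$\sum_{e\in P,\ f\in P'^+}|b_e^T\Gamma b_f|\ge(e_v-e_u)^T\Gamma e_v\ge\frac1{2\theta}.\tag{11}$$

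By independence, Markov's inequality and Lemma 2.1, this happens for some pair of runs with probability $O(\theta\Lambda^{1/4}\log n)$. The case $\Gamma(u',v)\le\Gamma(v,v)/2$ is symmetric.

In the remaining case, (1) gives

$$\Gamma(u,u')\ge\Gamma(u,v)\Gamma(v,u')/\Gamma(v,v)\ge1/(4\theta),$$

so $u'\in\Omega_u$. Then the second route starts in $\Omega_u$ or uses a piece that meets $\Omega_u$. For fixed $u$, this has probability at most $20\theta$ by Lemma 4.2. Summing over the runs of the first route, we obtain

$$\Pr[\text{a run meets a run}]\lesssim\theta\big(\Lambda^{1/4}\log n+\sqrt\Lambda\big).\tag{12}$$

*Step 4: Runs rarely meet arcs.* Let $N$ be the number of pieces that meet a run of the first sample. By admissibility, an arc of the second sample meets such a run with probability at most $\mathbb EN/M$. We bound this in two ways.

Suppose $\sigma$ meets a run $P$, with first node $u$, at $v$. Either $v\in\Omega_u$, or (11) holds with $\sigma^+$ in place of $P'^+$. Use Lemma 4.2 in the first case. In the second, use Lemma 2.1 and (10) with $t_\sigma=1/M$. This gives

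$$\mathbb EN/M\le32\,\theta\sqrt\Lambda+4\theta\log n\,\sqrt{3\Lambda}.\tag{13}$$

For the second bound, let $r'$ be the resistance distance of the auxiliary network. Since $\Gamma(u,u)-\Gamma(u,v)\le r'_{u,v}$, the set $\Omega_u$ contains every $v\in U$ with $r'_{u,v}\le1/(2\theta)$.

Follow a run $P$, taking its first node as a center. Choose a new center whenever the sum of $r'_e$ since the last center exceeds $1/(2\theta)$. This covers $P$ by at most $1+\sum_{e\in P}(2\theta r'_e)^{1/2}$ sets $\Omega_u$. By Cauchy-Schwarz and Foster's identity, $\sum_eJ_e\sqrt{r'_e}\le\sqrt n$. Hence

$$\mathbb EN/M\le16\,\theta\big(2\sqrt\Lambda+\sqrt{2\theta n}\big).\tag{14}$$

*Step 5: Conclusion.* Equations (6), (9), (12) and (13) give $\beta^9\lesssim\log n\sqrt{\log(nW)}/k$. If instead $K=n^{1/3}$, then $k\ge n^{1/3}$ and $\Lambda\le1+n\theta\lesssim n^{2/3}$. Using (14) in place of (13) then gives $\beta^9\lesssim n^{1/3}/k$. In both cases $\beta^9\lesssim K/k$. ∎

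### 4.4 From the Metric to a Partition

The distance $d$ need not be a shortest-path metric of a planar graph. We therefore prove the form of the Klein-Plotkin-Rao decomposition that we need. Lee (2017) treats the related setting of region intersection graphs.

**Lemma 4.5.** *There is a random partition of $U$ into clusters of $d$-diameter at most $1/2$ such that every $d$-ball of radius $\tau$ is split with probability $O(\tau)$.*

**Proof.** Every $d$-ball is connected in $G[U]$, because it contains all regions of a cheapest route from its center to any of its nodes.

Put $\delta=1/260$. Call a connected subset of $U$ *small* if its $d$-diameter is at most $\delta$. Delete the edges whose endpoints are more than $\delta$ apart. Small sets remain connected, and from now on connectivity refers to the remaining graph.

For a connected set $C$, let $d_C(u,v)$ be the least sum of diameters along a chain of small subsets of $C$ that leads from $u$ to $v$, consecutive sets intersecting. Then $d\le d_C<\infty$ on $C$.

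Start with the connected components and repeat the following step three times. In each cluster $C$, choose a root and let $f$ be the $d_C$-distance from it. Divide $C$ into bands according to $f$, with width $\delta$ and a uniformly random offset. Replace $C$ by the components of these bands.

A small set $R$ is split with probability at most $3\operatorname{diam}(R)/\delta$. This proves the claim about balls when $2\tau\le\delta$. For larger $\tau$ the claim is trivial.

To bound the diameters, we use the following *descent*. Suppose $f(x)\ge t>0$. Walk backward through the sets of an optimal chain from the root to $x$, and stop at the first node $x'$ with $f(x')<t$. This walk has three properties:

- $f(x')\ge t-\delta$;
- all earlier nodes satisfy $t\le f\le f(x)$;
- it is a concatenation of small paths with total diameter at most $f(x)-t+\delta$.

Indeed, the values of $f$ at the junctions of the chain are the partial sums of the diameters, and each diameter is at most $\delta$. The same chains show that $\{f<t\}$ is connected.

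Now let $C_0\supseteq C_1\supseteq C_2\supseteq C_3$ be successive clusters, and suppose $C_3$ has diameter greater than $130\delta$. Since $C_3$ is connected, it contains nodes $a_1,a_2,a_3$ at pairwise distances greater than $60\delta$.

For $i=3,2,1,0$ we construct disjoint connected subsets $A_1,A_2,A_3$ and $B_i,\dots,B_2$ of $C_i$ such that:

- each $A_j$ is adjacent to each $B_l$;
- $A_j$ lies within $d$-distance $10(3-i)\delta$ of $a_j$;
- $A_j$ contains a node $x_j$ at $d_{C_i}$-distance greater than $2\delta$ from every $B_l$.

For $i=3$, take $A_j=\{a_j\}$. To pass from $i+1$ to $i$, let $f$ be the function used in $C_i$, and let $\{t\le f<t+\delta\}$ be the band containing $C_{i+1}$. Since $60\delta<d(a_1,a_2)\le2(t+\delta)$, we have $t>6\delta$.

From $x_j$, descend below $t$, then below $t-3\delta$, then below $t-6\delta$. Add all visited nodes except the very last to $A_j$, and put $B_i=\{f<t-6\delta\}$. Then $B_i$ is adjacent to each $A_j$ and disjoint from all the other sets.

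Apart from its last node, the first descent stays in the band, and hence in $C_{i+1}$. These nodes are within $d_{C_{i+1}}$-distance $2\delta$ of $x_j$, so they avoid the old sets $B_l$. All later nodes have $f<t$ and lie outside $C_{i+1}$.

The three descents have total diameter at most $2\delta+4\delta+4\delta$. This gives the second property and keeps the sets $A_j$ disjoint. The endpoint of the second descent has $t-4\delta\le f<t-3\delta$, so it serves as the new $x_j$.

At $i=0$ we have a $K_{3,3}$ minor, which contradicts planarity. ∎

We can now prove the separator theorem.

**Proof of Theorem 4.1.** Put $\tau=(K/k)^{1/18}$. Take $\omega$ from Lemma 4.4 and the partition from Lemma 4.5. Two nodes in one cluster are at distance at most $1/2$, so $\sum_C(|C|/n)^2\lesssim\tau^2$.

Color the clusters red or blue by independent fair coins. The expected deviation of the number of red nodes from $|U|/2$ is $O(\tau n)$. Put

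$$F(v)=\min\{\tau,\ d(v,\text{blue nodes})\},\qquad A=\{F>t\},\qquad B=U\setminus A,$$

where $t$ is uniform on $(0,\tau)$.

Every node of $A$ is red, and $A$ contains every red node whose ball of radius $\tau$ is not split. Hence $\mathbb E\big||A|-|U|/2\big|\lesssim\tau n$. The function $F$ is $1$-Lipschitz, so by Lemma 4.3 the walk visits both $A$ and $B$ before $S$ with probability $O(\mathrm{cost}(\omega)/\tau)=O(\tau)$.

Some outcome therefore has both relative imbalance and crossing probability $O(\tau)$. Take $k=\lceil C\epsilon^{-18}K\rceil$ for a large constant $C$. If this exceeds $n$, take $S=V$. ∎

## 5. Optimizing Polarization

### 5.1 Polarizing a Planar Network

**Theorem 5.1.** *Let $G\in\mathcal G(n,W,\Delta)$. For $0<\epsilon<1/4$ and $n$ sufficiently large in terms of $\epsilon$,*

$$k_\epsilon(G)\lesssim\Delta\,\epsilon^{-18}K.$$

*For every $n$,*

$$\mathcal P^*(G)\gtrsim\frac n{\Delta^2K^2}=\frac1{\Delta^2}\max\Big\{\frac n{\log^2n\,\log(nW)},\ n^{1/3}\Big\}.$$

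**Proof.** Put $\epsilon'=\epsilon/3$, and let $S$ be the $\epsilon'$-walk separator of Theorem 4.1, with sides $A,B$. For large $n$ we have $|S|\le\epsilon'n$.

Make $S$ and all its neighbors leaders. There are at most $(\Delta+1)|S|$ of them. Give opinion $1$ to the leaders in $A$ and opinion $0$ to the others. A walk that starts outside $S$ meets a leader strictly before it reaches $S$. Therefore $\|\hat x-1_A\|_1\le\epsilon'n$.

Since $\big||A|/n-1/2\big|\le2\epsilon'$, taking variances over a uniform node gives

$$\mathcal P/n\ge\operatorname{Var}(1_A)+2\operatorname{Cov}(1_A,\hat x-1_A)\ge\tfrac14-4\epsilon'^2-2\epsilon'\ge\tfrac14-\epsilon.$$

The second claim follows from the first, with $\epsilon=1/8$, and Proposition 3.1. For bounded $n$ it follows from (2). ∎

### 5.2 Designing a Robust Planar Network

**Theorem 5.2.** *Fix $\delta>0$, and let $n$ be sufficiently large. Suppose that $\log W\le n^{2/3-\delta}$ or $\log W\ge n^{2/3}$. Then some $G\in\mathcal G(n,W,5)$ has $\mathcal P^*(G)=O_\delta(n/K^2)$.*

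To prove the theorem, we construct a weighted cylinder. Take integers $b\ge3$ and $\lambda\ge1$, and put $\ell=b\lambda$. The nodes are $\mathbb Z_\ell\times\{0,\dots,b^2\lambda-1\}$, so there are $n_0=b^3\lambda^2$ of them. We call the second coordinate the *level*. Define

$$a_y=2^{-\lfloor y/\lambda\rfloor},\qquad\Psi_y=\lambda^2+\sum_{z<y}\frac{z+1}{a_z}\asymp\frac{\lambda(y+\lambda)}{a_y}.$$

The vertical edges between levels $y$ and $y+1$ have weight $a_y$. The horizontal edges on level $y$ have weight $h_y$, the power of two in $[\ell^2/\Psi_y,\,2\ell^2/\Psi_y)$. This network $G_0$ is planar, has maximum degree $4$, and has weight ratio $O(b^22^{b^2})$.

**Lemma 5.3.** $\mathcal P^*(G_0)\lesssim n_0/\big(b\log(2\lambda)\big)^2$.

**Proof.** Put $\mu_y=\sqrt{a_yh_y}$ and $\alpha_y=\sqrt{h_y/a_y}$. Then $1\lesssim\alpha_y\lesssim b$ and $\Psi_y/(\ell a_y)\asymp\ell/\mu_y^2$. All these quantities change by a bounded factor over $\lambda$ levels.

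*Biharmonic distances.* Apply the Fourier transform in the first coordinate. At frequency $m$, with $1\le|m|\le\ell/2$, the Laplacian acts as

$$L_m=L_0+\zeta_m\,\mathrm{diag}(h_y),\qquad\zeta_m=4\sin^2(\pi m/\ell).$$

Here $L_0$ is the Laplacian of the path with weights $a_y$, and $16m^2\le\ell^2\zeta_m\le4\pi^2m^2$.

By construction $L_0\Psi\ge-1$ at every level. Every real vector $u$ satisfies $u\cdot L_0u\ge\frac12L_0(u^2)$ at every level. Therefore

$$\sum_y\Psi_yu_y(L_mu)_y\ge\big(\ell^2\zeta_m-\tfrac12\big)\|u\|_2^2\ge15m^2\|u\|_2^2.\tag{15}$$

First take $u=L_m^{-1}e_y$. Then $u_y$ is the resistance from level $y$ to the ground in a path with shunts of conductance $\zeta_mh_z$. One unit flow uses only the shunt at $y$. Another travels along the path and divides equally among the shunts on the lowest $\lambda$ levels, each of conductance $\gtrsim\lambda^{-2}$. Thomson's principle and (15) give

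$$\|L_m^{-1}e_y\|_2^2\lesssim\frac{\Psi_y}{m^2}\min\Big\{\frac\lambda{a_y},\ \frac{\ell^2}{h_ym^2}\Big\}.\tag{16}$$

Let $s$ lie on level $y$, and let $\nu$ be the uniform probability vector on level $0$. Up to an additive constant, the zero-frequency part of $L^\dagger(e_s-\nu)$ is supported below level $y$ and has entries $O(\lambda/(\ell a_y))$. With (16) and Parseval's identity, this gives

$$\|L^\dagger(e_s-\nu)\|_2^2\lesssim\frac{y\lambda^2}{\ell a_y^2}+\frac{\lambda\Psi_y}{\ell a_y}\lesssim\frac{\ell\lambda}{\mu_y^2}.\tag{17}$$

For a horizontal edge on level $y$, we use (16) and $\sum_{m\ge1}\min\{A,B/m^2\}\le2\sqrt{AB}$ to obtain

$$d_B^2=\frac1\ell\sum_{m\ne0}\zeta_m\|L_m^{-1}e_y\|_2^2\lesssim\frac{\sqrt\lambda}{h_y\mu_y}\lesssim\frac\ell{\alpha_y^2\mu_y^2}.\tag{18}$$

For a vertical edge, take $u=L_m^{-1}(e_y-e_{y+1})$. The maximum principle gives $u_{y+1}\le0\le u_y$, and $u_y-u_{y+1}\le1/a_y$. So (15) gives $\|u\|_2^2\lesssim\Psi_y/(a_ym^2)$. The zero-frequency part is a step of height $1/(\ell a_y)$. Hence

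$$d_B^2\lesssim\frac{\Psi_y}{\ell a_y}+\frac{y+1}{\ell a_y^2}\lesssim\frac\ell{\mu_y^2}.\tag{19}$$

*Resistances.* Let $s\ne t$, labeled so that $\mu$ is no larger at $s$ than at $t$. Write $a,h,\alpha,\mu$ for the values at the level of $s$. For a node $v$, put

$$\rho(v)=(\text{vertical distance to }s)+\alpha^{-1}(\text{cyclic horizontal distance to }s).$$

Put $\rho'=\min\{\rho(t),\lambda\}$, and consider the test function

$$f(v)=\max\Big\{0,\ \log\frac{1+\rho'}{1+\rho(v)}\Big\}.$$

Assign each edge to its endpoint with smaller $\rho$. Since $h/\alpha^2=a$, a node $v$ with $\rho(v)<\rho'$ receives energy $O(a/(1+\rho(v))^2)$. Other nodes receive none.

There are $O(\alpha(i+1))$ nodes with $i\le\rho(v)<i+1$. If $\rho'<1$, then $\alpha\rho'\ge1$ and there are $O(\alpha\rho')$ nodes with $\rho(v)<\rho'$. In all cases the energy is $O(\mu\log(1+\rho'))$. The Dirichlet principle gives

$$r_{s,t}\gtrsim\log(1+\rho')/\mu.\tag{20}$$

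*The ratio.* If $\rho(t)\ge\lambda^{1/4}$, then (2), (17) and (20) give $\mathcal P(s,t)\lesssim\ell\lambda/\log^2(2\lambda)$.

Otherwise, (18), (19) and the triangle inequality give $d_B(s,t)\lesssim\rho(t)\sqrt\ell/\mu$. By (20), $r_{s,t}\gtrsim\min\{\rho(t),1\}/\mu$. So $\mathcal P(s,t)\lesssim\ell\sqrt\lambda\lesssim\ell\lambda/\log^2(2\lambda)$.

Since $\ell\lambda=n_0/b^2$, the lemma follows. ∎

**Lemma 5.4.** *Let $Q\ge1$. Replace each edge of $G_0$ by a path of the same resistance with at most $Q$ interior nodes. Attach a pendant path of at most $Q$ nodes to each original node. The resulting network $G$ has $\mathcal P^*(G)\lesssim Q\,\mathcal P^*(G_0)$.*

**Proof.** Fix two leaders in $G$. The opinions of the original nodes are harmonic in $G_0$ outside at most four nodes. These are the leaders, or the ends of the added paths that contain them. By Proposition 3.1, the squared deviations of these opinions from their mean $\bar x$ sum to at most $9\mathcal P^*(G_0)$.

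On an added path with no leader among its new nodes, every opinion is a convex combination of the opinions at its original ends. Each original node is an end of at most five paths, and at most $2Q$ new nodes lie on the remaining paths. Thus

$$\mathcal P\le\sum_v(\hat x_v-\bar x)^2\le9(1+5Q)\mathcal P^*(G_0)+2Q.$$

The lemma follows because $\mathcal P^*(G_0)\ge1/2$. ∎

**Proof of Theorem 5.2.** First suppose $W\le n$, so that $K\asymp\log^{3/2}n$. Put $b=\lfloor0.1\sqrt{\log_2n}\rfloor$ and $Q=\lceil n^{1/10}\rceil$. Let $\lambda$ be the largest integer with $3n_0Q\le n$. Then $n\le12n_0Q$ and $\log\lambda\asymp\log n$.

The weights of $G_0$ are powers of two with ratio at most $Q$. Scale them so that the largest is $1$, and replace each edge of weight $w$ by a path of $1/w$ unit edges. This uses at most $3n_0Q$ nodes. Pendant unit paths of at most $12Q$ nodes bring the total to $n$. By Lemmas 5.3 and 5.4, the resulting unweighted network has $\mathcal P^*\lesssim n/\log^3n$.

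Now suppose $W>n$. Put

$$b=\big\lfloor c\min\{\sqrt{\log W},\,n^{1/3}\}\big\rfloor,\qquad\lambda=\big\lfloor\sqrt{n/b^3}\big\rfloor,$$

where $c>0$ is a constant small enough that the weight ratio of $G_0$ is at most $W$. Then $n_0\le n\le4n_0$. Add pendant paths of at most three nodes, with unit weights, to reach $n$ nodes. The result has $\mathcal P^*\lesssim n/(b\log(2\lambda))^2$.

If $\log W\ge n^{2/3}$, then $b\asymp K$. If $\log W\le n^{2/3-\delta}$, then $\log(2\lambda)\gtrsim\delta\log n$, so $b\log(2\lambda)\gtrsim\delta K$. ∎

**Corollary 5.5.** *Fix $\Delta\ge5$, $0<\epsilon<1/4$ and $\delta>0$, and let $W$ be as in Theorem 5.2. As $n\to\infty$,*

$$\inf_{G\in\mathcal G(n,W,\Delta)}\mathcal P^*(G)=\Theta(n/K^2),\qquad\max_{G\in\mathcal G(n,W,\Delta)}k_\epsilon(G)=\Theta(K).$$

*For these $W$, some planar networks have no $\frac1{20}$-walk separator of size $o(K)$.*

**Proof.** Theorem 5.1 gives the bounds that hold for every network. The network of Theorem 5.2 attains the first order, and by Proposition 3.1 it has $k_\epsilon=\Omega(K)$. If it has a $\frac1{20}$-walk separator $S$ with $|S|\le n/20$, the proof of Theorem 5.1 gives $k_{3/20}\le6|S|$. Hence $|S|=\Omega(K)$. ∎

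Taking $W=n^{O(1)}$ and $W=\infty$ gives the table in Section 1.

## 6. Examples

The first example shows that Theorem 5.1 needs a bound on the degree.

**Proposition 6.1.** *The unweighted star has $\mathcal P^*<1$.*

**Proof.** If the leaders are two leaves, all followers have opinion $1/2$, so $\mathcal P=1/2$. If one leader is the center, all followers agree with it, so $\mathcal P=1-1/n$. ∎

The second example shows that the grid misses the optimum of Problem 3.1 by at least a logarithmic factor.

**Proposition 6.2.** *The unweighted square grid has $\mathcal P^*=\Omega(n/\log^2n)$.*

**Proof.** All resistances in the grid are $O(\log n)$. Its smallest positive Laplacian eigenvalue is $\Theta(1/n)$, and a corresponding unit eigenvector has two entries that differ by $\Omega(n^{-1/2})$. These two nodes have $d_B^2=\Omega(n)$. Now apply (2). ∎

## 7. Conclusion

We have found the order of the best worst-case polarization in bounded-degree planar networks, and of the number of leaders needed to polarize them, for both polynomially related and unrestricted weights. Both results follow from a sharp separator theorem for random walks.

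Some questions remain. For $W$ between the two ranges of Theorem 5.2, the construction matches $K$ only up to a factor $O(\log n)$. We have not optimized the dependence on $\epsilon$ and $\Delta$, and we have not analyzed the time needed to find the leaders. It would also be interesting to know whether the same exponents hold for directed networks.
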